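# Binary Causal Discovery: Which Graphs Does Non-stationarity Identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider causal discovery when a linear Gaussian structural equation model is observed through one probit bit per variable, and its noise variances change between segments. Binarization erases the scale of every variable in every segment, and for two variables it is known to erase the causal direction. We determine, for every connected acyclic graph on $n\ge3$ variables, whether the model can be identified. Outside three explicit families, $2n+4$ segments generically identify the whole graph up to the direction of certain pendant edges, together with all effects between inner variables. Within the three families, no number of segments suffices. Linearly many segments are necessary in the worst case. The effects between inner variables are also identified in a large class of graphs with feedback, even against arbitrary binary ICA models. Finally, we classify the equivalent graphs under a hard threshold. The comparison shows that the noise of the probit link can reveal directions that noiseless binarization hides.

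## 1 Introduction

Independent component analysis (ICA) became a tool for causal discovery through LiNGAM (Shimizu et al., 2006): once the mixing matrix is identified, so is the causal graph. Many data sets, however, record only whether a symptom is present, a gene is expressed, or an answer is correct. The causal relations then hold between continuous quantities that are never seen.

Hyttinen et al. (2022) introduced an ICA model for such data, with non-stationary Gaussian sources and a probit link, and named causal discovery as a motivation. Their result on that question is negative: with two variables, both directions fit. They left open how far this extends to sparse models of higher dimension. Their evidence for identifiability is numerical and concerns dense mixing matrices. Even a proof for generic mixing matrices would not settle the causal question, because the mixing matrices of acyclic models form a null set.

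Our goal is to settle this question for every acyclic graph. We show that the two-variable ambiguity survives only on certain pendant edges, and that every other failure of graph identifiability belongs to one of three explicit families. For example, every complete acyclic graph on at least four variables is identifiable from binary data, although it implies no conditional independence.

The proof rests on the noise hidden in the link function. This noise has the same variance for every variable, so it supplies a common unit of measurement. We show that the unit can be recovered from the binary distributions.

## 2 A MODEL FOR BINARY CAUSAL DISCOVERY

### 2.1 The approach of non-stationarity

The data are divided into segments, such as time windows or experimental conditions. The causal coefficients are shared by the segments, while the disturbances change. For continuous data, the coefficients can then be found by jointly diagonalizing covariance matrices (Pham and Cardoso, 2001). This is not directly possible here, since binary data do not determine covariances.

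### 2.2 Formal model definition

There are $n\ge3$ variables and $m$ segments. In segment $u$,

$$\mathbf y^u=B\mathbf y^u+\mathbf z^u,\qquad \mathbf z^u\sim\mathcal N(\boldsymbol\mu^u,D^u),\qquad P(x_i^u=1\mid\mathbf y^u)=\Phi(y_i^u).$$

Here $D^u$ is positive diagonal, $\Phi$ is the standard Gaussian CDF, and the bits are independent given $\mathbf y^u$. Only $\mathbf x^u$ and $u$ are observed. The graph $G$ has an edge $i\to j$ when $b_{ji}\ne0$, and the mixing matrix is $A=(I-B)^{-1}$. The graph is a directed acyclic graph (DAG) unless stated otherwise.

Allowing any $n\times k$ mixing matrix with independent columns gives the *binary ICA model* of Hyttinen et al. (2022). Their constant $\sqrt{\pi/8}$ is absorbed into the sources.

We take $G$ connected, since components are visible from zero correlations. Every vertex counts as its own ancestor. We use the following terms.

- A *root* has no parents and a *sink* has no children. The roots form the set $R$, and the other vertices form $N$.
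- A *pendant root* is a root with exactly one child. Deleting the pendant roots leaves the connected graph $G_0$.
- An *inner* vertex is neither a sink nor a pendant root. The inner vertices form the set $H$.

A causal model is *marginally faithful* if any two variables with a common ancestor are correlated in at least one segment. This is weaker than ordinary faithfulness. A statement holds *generically* if it holds outside a Lebesgue null set of true weights and variances. Competing models are never assumed generic.

## 3 THE OBSERVABLE CORRELATIONS

The vector $\mathbf x^u$ records the signs of a Gaussian vector with covariance

$$S^u=I+AD^uA^\top .$$

Let $C^u$ be the correlation matrix of $S^u$. We use two results of Hyttinen et al. (2022, Corollary 1 and Theorem 3).

1. The distribution of $\mathbf x^u$ determines $C^u$.
2. If two models with $n$ sources have the same $C^u$, the means of one can be adjusted so that their binary distributions agree.

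We therefore say that a model *fits* if it reproduces $C^1,\dots,C^m$. Means play no further role.

## 4 ON IDENTIFIABILITY

### 4.1 The Scale and Flip Indeterminacies

A *rescaling* replaces $B$ by $QBQ^{-1}$, where $Q$ is positive diagonal and $Q_{ii}=1$ for all inner $i$.

Next, suppose that $c$ is the only neighbour of $p$, and that $c$ has no parent other than possibly $p$. A *flip* reverses the edge between them and replaces its weight by the reciprocal. This extends the two-variable ambiguity to larger graphs. Neither operation can be detected, as proven in Appendix A.

**Proposition 1.** *A flip leaves the set of attainable correlation matrices unchanged. Given finitely many segments, every rescaling close enough to the identity can be compensated by changing the variances.*

We call two models *equivalent* if flips and a rescaling turn one weight matrix into the other. Equivalent models have the same skeleton, the same inner vertices, and the same weights between inner vertices. Their graphs differ only on edges that can be flipped.

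A DAG is *reduced* if no root has a child of degree one. Flips turn every DAG into a reduced one, which is unique up to isomorphism. It therefore suffices to classify reduced graphs.

### 4.2 The Graph Identifiability

A reduced DAG is *exceptional* if at least one of the following holds.

- **(E1)** It has exactly one inner vertex, and that vertex is not a root.
- **(E2)** It has exactly two non-roots and at least two inner vertices.
- **(E3)** The graph $G_0$ is a triangle.

The main result is proven in Appendix D, using Appendices B and C.

**Theorem 1.** *Let $G$ be a connected reduced DAG on $n\ge3$ vertices.*

1. *If $G$ is not exceptional and $m\ge2n+4$, then generically every marginally faithful acyclic model that fits is equivalent to the true model.*
2. *If $G$ is exceptional, then for every $m$ there is a set of true parameters of positive measure that are also fitted by a non-equivalent, marginally faithful acyclic model.*

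Passing to the reduced form does not decrease the number of non-roots. This gives a simple sufficient condition.

**Corollary 1.** *Let a connected DAG have at least three inner vertices and at least three non-roots. Then $2n+4$ segments generically identify the model up to equivalence, among marginally faithful acyclic models. If no vertex has degree one, they identify the graph exactly.*

The number of segments has the right order in the worst case (Appendix B).

**Proposition 2.** *Let $G$ consist of three sinks and $n-3$ roots, each a parent of every sink. If $1\le m\le(n-5)/2$, then generically a non-equivalent model with the same graph fits.*

### 4.3 Feedback and Unrestricted Competitors

For the effects between inner variables, the competing model need not be acyclic, sparse or faithful. The true graph may also contain feedback. The proof is in Appendix C.

**Theorem 2.** *Let $G$ be a connected directed graph without two-cycles in which every vertex has a root among its ancestors. Suppose that $|H|\ge3$, $|N|\ge3$, and $G_0$ is not a triangle. Let $m\ge2n+4$. Generically, every binary ICA model that fits has $n$ sources. Restricted to the rows $H$, the nonzero columns of its mixing matrix are, up to scaling and repetition, exactly the columns of $(I-B_{HH})^{-1}$.*

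### 4.4 The Hard Threshold

Suppose instead that $x_i^u$ is the indicator of $y_i^u>0$. The data then determine the correlation matrix of $AD^uA^\top$. Recall that a *bridge* is an edge lying on no cycle of the skeleton. The following is proven in Appendix E.

**Theorem 3.** *Under a hard threshold, let $G$ be any DAG and let $m\ge2$. Generically, a DAG $G'$ carries a faithful model with the same binary distributions if and only if $G'$ is Markov equivalent to $G$ and every edge on which they differ is a bridge.*

## 5 A CONSISTENT METHOD

For a DAG $G'$, let $\mathcal M_{G'}$ be the semialgebraic set of tuples $(C^1,\dots,C^m)$ produced by marginally faithful models on $G'$. Given $T$ observations per segment, proceed as follows.

1. Estimate each correlation from the corresponding $2\times2$ table. The error is $O_P(T^{-1/2})$ (Olsson, 1979).
2. Keep the graphs $G'$ for which $\mathcal M_{G'}$ is within distance $T^{-1/3}$ of the estimate.
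3. Return one of these for which $\dim\mathcal M_{G'}$ is smallest.

**Corollary 2.** *In the setting of Theorem 1(1), generically the method returns $G$ up to flips with probability tending to one.*

The proof is in Appendix F. The search is exhaustive, and we make no claim of computational efficiency.

## 6 EXAMPLES

**A chain.** Consider $1\to2\to3\to4$ in one segment. Write $\rho_{ij}$ for the entries of $C^u$ and $v_i=\operatorname{Var}(y_i)$. Then

$$\frac{\rho_{12}\rho_{23}}{\rho_{13}}=\frac{v_2}{1+v_2},\qquad \frac{\rho_{23}\rho_{34}}{\rho_{24}}=\frac{v_3}{1+v_3},\qquad b_{32}=\frac{\rho_{23}\sqrt{(1+v_2)(1+v_3)}}{v_2}.$$

The link noise thus reveals $v_2$ and $v_3$. The coefficient $b_{32}$ is constant over segments, whereas the reverse coefficient $b_{32}v_2/v_3$ is not. Under a hard threshold the first two ratios equal one, and this information is lost. Dense graphs have no such simple formulas, which is why the general proof takes another route.

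**A comparison.** Neither observation model is uniformly more informative.

| True graph | Probit link | Hard threshold |
|---|---|---|
| Chain or fork, $n=3$ | exceptional | Markov class only |
| Complete DAG, $n=3$ | exceptional | whole graph |
| Chain, $n\ge4$ | all edges but the first | Markov class only |
| Complete DAG, $n\ge4$ | whole graph | whole graph |

## 7 RELATED WORK

The closest work is Hyttinen et al. (2022), from which we take the observation model, the reduction to correlations, and the two-variable ambiguity. Cui and Xu (2026) study identifiability of binary latent variable models as the number of observed variables grows. Here each latent variable has a single bit.

Changes in disturbances have been used for causal discovery by Rothenhäusler et al. (2015), Ghassami et al. (2017) and Monti et al. (2019), and recently by Montagna and Locatello (2026) and Zou et al. (2026). These works observe continuous variables on a fixed scale. Methods for thresholded Gaussian variables (Cui et al., 2016; Luo et al., 2021) target a Markov equivalence class. Peters et al. (2011) and Mishra and Mitra (2026) orient edges by modelling mechanisms between the observed variables themselves.

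The link noise acts as measurement error. That the disturbance of a sink cannot be separated from its measurement error is known from Zhang et al. (2018) and Yang et al. (2022), who work with continuous measurements.

Our use of roots to fix units is modelled on reference indicators in factor analysis (Bollen, 1989). Bounding the number of segments by counting dimensions is in the spirit of Sontag (2002). The final permutation argument is that of Shimizu et al. (2006).

## 8 CONCLUSION

We classified the acyclic causal models that non-stationary binary data generically identify. Apart from the scales of boundary variables, certain pendant edges and three explicit families, binarization loses no causal structure. A polynomial-time method, the best number of segments for a given graph, and a classification with hidden confounders or general feedback remain open.

## A Proof of the Scale and Flip Indeterminacies (Proposition 1)

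In both orientations of a flippable edge, the other variables depend on $(y_p,y_c)$ only through $y_c$. The pair therefore enters the correlation matrix only through $v=\operatorname{Var}(y_c)$ and the correlation $\rho$ between $y_c$ and the noisy version of $y_p$.

For $p\to c$ with weight $b$, and for $c\to p$ with weight $1/b$, we have respectively

$$\rho^2=\frac{b^2d_p^2}{v(1+d_p)}\quad(0<d_p<v/b^2),\qquad\qquad \rho^2=\frac{v}{v+b^2(1+d_p)}\quad(d_p>0).$$

In both cases $\rho$ has the sign of $b$, and $\rho^2$ ranges over $(0,\,v/(v+b^2))$.

To rescale a sink $\ell$ by $q$, give it the variance $q^2(1+d_\ell)-1$. To change the weight $b$ of a pendant root $p\to c$, keep $b^2d_p^2/(1+d_p)$ and $b^2d_p+d_c$ fixed. Small changes leave all variances positive. ∎

## B The Number of Segments (Proposition 2)

We use standard facts about semialgebraic sets (Bochnak et al., 1998). Dimension does not increase under semialgebraic maps and obeys the fibre dimension formula. The frontier of a nonempty set has smaller dimension than the set. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is *Nash*, meaning analytic and algebraic, off a set of smaller dimension.

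Let $\mathcal C(A)$ be the set of correlation matrices attainable with mixing matrix $A$. We parametrize it by

$$S=sI+AEA^\top,\qquad s>0,\quad E=\operatorname{diag}(e_1,\dots,e_n)>0,$$

so that $D=E/s$. Let $W=I-B_{NN}$ have columns $w_i$, and let $b_r=B_{Nr}$. For $i\in N$ and $r\in R$,

$$S_{ir}=a_{ir}e_r,\qquad S_{rr}=s+e_r,\qquad WS_{NN}W^\top=sWW^\top+\sum_{r\in R}e_rb_rb_r^\top+E_{NN}.\tag{1}$$

Write $\operatorname{off}(\cdot)$ for the off-diagonal part of a matrix, and put

$$\omega_i=\operatorname{off}(w_iw_i^\top),\qquad \gamma=\sum_{i\in N}\omega_i,\qquad \beta_r=\operatorname{off}(b_rb_r^\top),\qquad \eta_r=\frac{s+e_r}{e_r^2}.$$

By (1), the correlation matrix is determined by $S_{NN}$ and the vectors $A_{Nr}/\sqrt{\eta_r}$.

Let $\Gamma$ be the bipartite graph joining $r\in R$ to $i\in N$ when $a_{ir}\ne0$. For generic weights it is connected, since the endpoints of any edge of $G$ share a root ancestor.

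**Lemma 1.** *Suppose $\Gamma$ is connected and $\gamma$ or some $\beta_r$ is nonzero. Then $(s,e)\mapsto(S_{NN},\eta)$ has generically finite fibres, and $\dim\mathcal C(A)=n$.*

*Proof.* Given $\eta$, each $e_r$ is the positive solution of $\eta_re_r^2-e_r=s$. Hence $e_r\sim\sqrt{s/\eta_r}$ as $s\to\infty$. Consider the algebraic function

$$s\mapsto s\gamma+\sum_re_r\beta_r=\operatorname{off}(WS_{NN}W^\top).$$

It is non-constant unless $\gamma=0$ and $\sum_r\eta_r^{-1/2}\beta_r=0$, which fails for generic $\eta$. So only finitely many $s$ are possible, and each determines $e$ by (1).

If $S$ and $\Xi S\Xi$ both belong to the model, with $\Xi=\operatorname{diag}(\xi)>0$, then by (1) the product $\xi_i\xi_r$ depends only on $r$ along the edges of $\Gamma$. Thus $\xi$ is constant on $N$. The correlation matrix therefore determines $(S_{NN},\eta)$ up to a common scaling of $(s,e)$. ∎

Say that $A'$ *imitates* $A$ if $\dim(\mathcal C(A)\cap\mathcal C(A'))=n$. This forces $A'$ to have $n$ columns.

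**Lemma 2.** *If $\dim\mathcal C(A)=n$ and $m\ge2n+4$, then for generic variances every mixing matrix that fits imitates $A$.*

*Proof.* Let an $n\times k$ matrix $A'$ fit without imitating $A$. Scale its columns so that $D'^1=I$. Let $q$ be the largest number of distinct diagonal entries in any $D'^u$ with $u\ge2$. By symmetry we may assume it is attained at $u=2$. Put $h=k-q$, so that $0\le h<n$. We count the parameters of all tuples that can arise in this way.

- The pair $(C^1,C^2)$ has $2n$ parameters, and the diagonals of $S'^1,S'^2$ have $2n$ more.
- These determine $A'A'^\top$ and $A'D'^2A'^\top$. Hence they determine $A'$ up to permutations and orthogonal transformations within groups of columns of equal variance in segment 2. This adds at most $h(h+1)/2$ parameters.
- Given $A'$, each remaining $C^u$ lies in a set of dimension at most $n-1$, since $A'$ does not imitate $A$. It also lies in a set of dimension at most $q\le n-h$.

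The total is at most

$$4n+\tfrac12h(h+1)+(m-2)\big(n-\max(h,1)\big)<mn.$$

The map from variances to tuples is analytic with generic rank $mn$. So the preimage of these tuples is null. ∎

*Proof of Proposition 2.* Multiply each $b_r$ by a number $\theta_r>0$. Each $C^u$ is determined by $S_{NN}$ and the numbers $\eta_r/\theta_r^2$, modulo one scaling. This gives $6+(n-3)-1=n+2$ parameters per segment.

Near a generic point, the fibre of $(\theta,D^1,\dots,D^m)\mapsto(C^1,\dots,C^m)$ thus has dimension at least $n-3-2m\ge2$. By Lemma 1, its projection to $\theta$ is locally injective. Equivalent models have $\theta$ on a single ray, so the fibre contains non-equivalent ones. ∎

## C Proof of the Scale Recovery (Theorem 2)

Throughout this appendix, $G$ is connected, has no two-cycles, and every vertex has a root ancestor. We assume $|H|\ge2$, $|N|\ge3$, and generic weights. Put $R_2=R\cap H$, so that $\beta_r\ne0$ exactly for $r\in R_2$. We need three generic facts.

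**(G1)** We have $a_{ji}\ne0$ whenever $i$ is an ancestor of $j$. Also, $\gamma$ is nonzero on every edge within $N$.

**(G2)** The $\omega_i$ with $i\in N\cap H$ are linearly independent, and the other $\omega_i$ vanish. To see this, keep one outgoing edge per vertex and set the other weights to zero. The nonzero $\omega_i$ are then supported on distinct pairs.

**(G3)** If $R_2\ne\emptyset$, the span of $\gamma$ and the $\beta_r$ has dimension $g\ge2$. Indeed, their supports together form a connected graph on $N$. If $g=1$, each $r\in R_2$ is therefore a parent of all of $N$. As $|N|\ge3$, the direction of $\beta_r$ then varies with $b_r$, on which the other matrices do not depend. This forces $R_2=\{r\}$ and $\gamma=0$, so $|H|=1$, a contradiction.

Now let $A'$ imitate $A$. Write $\Sigma'=A'\operatorname{diag}(d')A'^\top$. Its entries $\sigma_{ij}$ are linear forms in $d'$.

An open set of competitor variances produces correlation matrices in $\mathcal C(A)$. By semialgebraic selection, there is an open box of points $(t,d')$ carrying positive Nash functions $s,e_j,\xi_i$ such that

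$$tI+\Sigma'=\Xi\,(sI+AEA^\top)\,\Xi,\qquad \Xi=\operatorname{diag}(\xi).\tag{2}$$

Since $\dim\mathcal C(A')=n$, the values of $e/s$ contain an open set. We may replace $(\xi,s,e)$ by $(\xi/\theta,\theta^2s,\theta^2e)$ for any positive Nash function $\theta$.

Let $J_i$ be the set of variables $d'_k$ with $a'_{ik}\ne0$. The form $\sigma_{ij}$ involves exactly the variables in $J_i\cap J_j$. By (2), this intersection is empty when $i$ and $j$ have no common ancestor in $G$.

The key step is to follow the competitor as its link noise $t$ varies.

**Lemma 3.** *The functions $\xi_i$, $i\in H$, are all equal.*

*Proof. Step 1: the roots as references.* Fix $i_0\in N$ and normalize $\xi_{i_0}=1$. Put $\kappa_r=\xi_re_r$. On every edge of $\Gamma$ we have $\sigma_{ir}=a_{ir}\xi_i\kappa_r$.

Solve these equations along a spanning tree of $\Gamma$, starting from $i_0$. This shows that the $\xi_i$ for $i\in N$, and the $\kappa_r$, are rational functions of $d'$ alone. Order the roots as they are reached. The sets $J_r$ are disjoint, and:

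> $(\ast)$ $\kappa_r$ is a nonzero linear form in $J_r$, times a Laurent monomial in nonzero forms $\sigma_{ir'}$ belonging to earlier roots $r'$.

From (1) and (2),

$$\eta_re_r^2-e_r=s,\qquad \eta_r=\frac{t+\sigma_{rr}}{\kappa_r^2},\tag{3}$$

$$s\gamma+\sum_{r\in R_2}e_r\beta_r=t\sum_{i\in N}\xi_i^{-2}\omega_i+K(d'),\tag{4}$$

where $K$ does not depend on $t$. Steps 2 and 3 show that $e_r$ does not depend on $t$ for $r\in R_2$. They are not needed if $R_2$ is empty.

*Step 2: a good line.* For $\eta\in\mathbb C^{R_2}$, let $O$ be the set of its zero coordinates and let $F=\operatorname{span}\{\beta_r:r\in O\}$. Call $\eta$ *bad* if $|O|\ge2$, or if

$$\gamma\in F\quad\text{and}\quad\sum_{r\notin O}v_r\beta_r\in F\ \text{ for some }v_r\text{ with }v_r^2\eta_r=1.$$

If $|O|\le1$ and $\gamma\in F$, the last condition imposes $g-|O|$ independent equations on $v$. By (G3), the bad set has codimension at least two.

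Consider complex $(t,d')$ at which no nonzero form $\sigma_{ir}$ vanishes. Fix $t$ and the variables of the earlier roots. By $(\ast)$, $\eta_r$ is then a non-constant function of $J_r$. Hence every fibre of $(t,d')\mapsto(\eta_r)_{r\in R_2}$ has codimension at least $|R_2|$.

The preimage of the bad set therefore has codimension at least two, and its projection to $d'$ lies in a proper algebraic subset. So for generic $d'$ in our box, $\eta(t,d')$ is not bad for any $t\in\mathbb C$.

Applying $(\ast)$ to the last root of $R_2$, we may also assume

$$\sum_{r\in R_2}\pm\kappa_r\beta_r\ne0\quad\text{for all choices of signs.}\tag{5}$$

*Step 3: no poles.* Fix such a $d'$. The algebraic functions $t$, $s$ and $e_r$ extend to meromorphic functions on a compact connected Riemann surface, where (3) and (4) still hold. We show that no $e_r$ with $r\in R_2$ has a pole.

Consider a point where $t$ is finite. Define $O$ and $F$ from the value of $\eta$ there, so that $|O|\le1$.

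Suppose $s$ has a pole. For $r\notin O$, equation (3) gives $e_r/\sqrt s\to v_r$ with $v_r^2\eta_r=1$, along a path to the point. Reduce (4) modulo $F$. Dividing by $s$ gives $\gamma\in F$. Dividing instead by $\sqrt s$ then gives $\sum_{r\notin O}v_r\beta_r\in F$. Thus $\eta$ is bad, a contradiction.

So $s$ is finite. By (3), $e_r$ is finite for $r\notin O$. By (4), the remaining $e_r$, if there is one, is finite too.

Now consider a point where $t=\infty$. Dividing (3) by $t$ gives

$$(\eta_r/t)\,e_r^2-e_r/t=s/t,\qquad \eta_r/t\to\kappa_r^{-2}.$$

Suppose $s/t$ has a pole. Then $e_r\sim\pm\kappa_r\sqrt{s/t}$, so both $e_r$ and $t$ are $o(s)$. Dividing (4) by $s$ gives $\gamma=0$. By (G2) all $\omega_i$ vanish, so the right side of (4) is constant. Dividing (4) by $\sqrt{s/t}$ now contradicts (5). Hence $s/t$ is finite, and so is every $e_r$.

A meromorphic function without poles on a compact connected Riemann surface is constant. So $e_r$ does not depend on $t$.

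*Step 4: the common unit.* Differentiating (3) in $t$ gives $\partial_ts=e_r^2/\kappa_r^2=\xi_r^{-2}$ for $r\in R_2$. Differentiating (4) gives

$$\sum_{i\in N}(\partial_ts-\xi_i^{-2})\,\omega_i=0.$$

By (G2), $\xi_i^{-2}=\partial_ts$ for $i\in N\cap H$ as well. This holds for generic $d'$, and hence throughout the box by continuity. ∎

From now on, normalize $\xi_i=1$ on $H$ and put $f=s-t$. Absorb the pendant roots into their children by setting

$$\tilde e_c=e_c+\sum_{p\to c,\ p\text{ pendant}}b_{cp}^2e_p.$$

On $G_0$ we then have $S=sI+A_0\tilde EA_0^\top$, where $A_0=(I-B_0)^{-1}$ and $B_0$ is the restriction of $B$. With $A_H=(I-B_{HH})^{-1}$, equation (2) gives, for every sink $\ell$,

$$\Sigma'_{HH}=fI+A_H\tilde E_HA_H^\top,\qquad A_H^{-1}\Sigma'_{H\ell}=\xi_\ell\,(a_{\ell c}\tilde e_c)_{c\in H}.\tag{6}$$

**Lemma 4.** *If no edge joins two inner vertices, then $f=0$.*

*Proof.* The sets $J_c$, $c\in H$, are disjoint, and $\tilde e_c=\sigma_{cc}-f$. As $G_0$ is connected, some sink $\ell$ has two inner parents $c,c'$. Put

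$$\lambda=\sigma_{c\ell}/b_{\ell c}=\xi_\ell\tilde e_c,\qquad\lambda'=\sigma_{c'\ell}/b_{\ell c'}=\xi_\ell\tilde e_{c'}.$$

These are nonzero forms in $J_c$ and $J_{c'}$ respectively, and

$$\xi_\ell=\frac{\lambda-\lambda'}{\sigma_{cc}-\sigma_{c'c'}},\qquad f=\sigma_{cc}-\frac{\lambda}{\xi_\ell}=\sigma_{c'c'}-\frac{\lambda'}{\xi_\ell}.\tag{7}$$

If $\xi_\ell$ is constant, then $f$ is a linear form in $J_c$ and also in $J_{c'}$, so $f=0$.

Suppose $f\ne0$. For every choice of $\ell,c,c'$, the fraction for $\xi_\ell$ is then in lowest terms, and the reduced denominator of $f$ is $\lambda-\lambda'$. This form involves variables from both $J_c$ and $J_{c'}$, and no others. So the pair $\{c,c'\}$ is unique, and connectivity gives $H=\{c,c'\}$.

A pendant root $p\to c$ would give $b_{\ell c}\xi_\ell=\sigma_{p\ell}/\sigma_{pc}$. This does not involve $J_{c'}$, contrary to (7). Thus $c$, and likewise $c'$, is a root. Since $|N|\ge3$, there are at least three sinks.

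Let $j\ne\ell$ be a sink. The quotient $\xi_j/\xi_\ell$ is a ratio of two forms in $J_c$, or of two forms in $J_{c'}$. Hence $\xi_j$ has a pole along $\sigma_{cc}=\sigma_{c'c'}$. But

$$\sigma_{\ell j}=\xi_j\,(b_{\ell c}b_{jc}\lambda+b_{\ell c'}b_{jc'}\lambda')$$

is a polynomial. So the bracket is a nonzero multiple of $\sigma_{cc}-\sigma_{c'c'}$. It follows that every sink $j\ne\ell$ has both parents, with the same ratio $b_{jc}/b_{jc'}$. There are at least two such sinks, which contradicts genericity. ∎

In all cases, $f$ and the $\tilde e_c$ with $c\in H$ are now linear forms in $d'$. If $H$ spans no edge, this follows from Lemma 4. Otherwise $A_H^{-1}A_H^{-\top}$ is not diagonal, so the first equation of (6) determines them linearly.

The $\tilde e_c$ are linearly independent, because $e/s$ takes an open set of values. By (6), $\xi_\ell\tilde e_c$ is a linear form for every inner ancestor $c$ of a sink $\ell$. Consequently,

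$$\xi_\ell\text{ is constant whenever }\ell\text{ has two inner ancestors.}\tag{8}$$

Let $G_1$ be the subgraph induced by $H$ and the sinks with constant $\xi_\ell$. It is connected, since by (8) it arises from $G_0$ by deleting vertices of degree one.

**Lemma 5.** *If $G_1$ is not a triangle, then $f=0$.*

*Proof.* By Lemma 4, we may assume that an edge $i\to j$ joins two inner vertices. Every child of $j$ lies in $G_1$ by (8). So $G_1$ contains a directed path of length two.

Suppose $\phi=\partial f/\partial d'_k\ne0$. Restrict (2) to $G_1$, where $\xi$ is constant, and differentiate in $d'_k$. This gives

$$vv^\top=\phi I+A_1\Delta A_1^\top,\qquad v_i=a'_{ik}/\xi_i,$$

where $A_1$ is the restriction of $A$ and $\Delta$ is diagonal. With $h=A_1^{-1}v$ and $\gamma'=\operatorname{off}(A_1^{-1}A_1^{-\top})$, we obtain $\operatorname{off}(hh^\top)=\phi\gamma'$.

Generically $\gamma'$ is nonzero on every edge, so $h$ has no zero entry. Hence all off-diagonal entries of $\gamma'$ are nonzero, and $\gamma'_{ab}\gamma'_{cd}=\gamma'_{ac}\gamma'_{bd}$ for distinct $a,b,c,d$.

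By genericity, these equations are identities in the weights. If $ab$ and $cd$ were disjoint edges, setting all other weights to zero would violate one of them. A connected graph without two disjoint edges is a triangle or a star, so $G_1$ is a star.

In a star, $\gamma'$ is nonzero between two non-central vertices only if both are children of the centre. All edges therefore leave the centre. This contradicts the directed path of length two. ∎

*Proof of Theorem 2.* By Lemmas 1 and 2, any $A'$ that fits imitates $A$.

Suppose $G_1$ is a triangle. Since $|H|\ge3$, all its vertices are inner. By (8), each one with an inner parent has a child in $G_1$, so the triangle is a directed cycle. Every sink then has three inner ancestors, and $G_0=G_1$. This is excluded.

So $f=0$ by Lemma 5. For the restriction $v$ of any column of $A'$ to $H$, differentiating (6) gives $vv^\top=A_H\Delta A_H^\top$ with $\Delta$ diagonal. Thus $A_H^{-1}v$ has at most one nonzero entry. Every column of $A_H$ occurs, because $A'$ is invertible. ∎

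## D Proof of the Graph Identifiability (Theorem 1)

Call two vertices *linked* if they have a common ancestor in $G$. Generically, this is the same as being correlated in each segment.

### D.1 Non-exceptional graphs

Let a marginally faithful model $(G',B')$ fit. Two vertices are then linked exactly when they have a common ancestor in $G'$. Any two vertices linked to a root of $G'$ are linked to each other. Therefore:

> $(\dagger)$ a root of $G'$ has only one root ancestor in $G$.

**At most one inner vertex.** Since $G$ is reduced and not of type (E1), every non-root is a sink with at least two parents, one of them a pendant root.

By $(\dagger)$, the roots of $G'$ are roots of $G$. The roots of $G$ are mutually unlinked, so the two graphs have the same roots, and each vertex has the same root ancestors in both. An edge of $G'$ between two non-roots would link one of them to the pendant parent of the other. Hence $G'=G$.

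The signs of the weights are those of the correlations. Since $G$ is a tree with at most one inner vertex, a rescaling matches their magnitudes.

**At least two inner vertices.** Here $|N|\ge3$, because (E2) is excluded. By Lemmas 1 and 2, $A'=(I-B')^{-1}$ imitates $A$.

*Step 1: choosing the flips.* Suppose a sink $\ell$ with a single inner ancestor $c$ is a root of $G'$. By $(\dagger)$, $\ell$ has degree one and $c$ has at most one parent. As $G$ is reduced, $c$ has exactly one parent, a pendant root $p$.

Two flips turn $p\to c\to\ell$ into $\ell\to c\to p$. The result is an isomorphic graph with generic weights and the same set $\mathcal C(A)$. The new sink $p$ is linked to $\ell$, so it is not a root of $G'$. We may therefore assume that no sink with a single inner ancestor is a root of $G'$. We now apply Appendix C.

*Step 2: all sinks have constant scale.* By (8), it suffices to treat a sink $\ell$ with a single inner ancestor $c$. Let $r$ be a root ancestor of $c$ in $G'$. Then $r\ne\ell$, and all forms $\sigma_{ri}$ are multiples of $d'_r$.

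If $r\ne c$, note that $r$ is linked to $c$ and so is not a pendant parent of $\ell$. Hence $\sigma_{r\ell}=b_{\ell c}\xi_\ell\sigma_{rc}$ with $\sigma_{rc}\ne0$, and $\xi_\ell$ is constant.

If $r=c$, note that $c$ has no inner parent. By connectivity it has a child $j$ that is inner or has another inner parent, so $\xi_j$ is constant. The equations $\sigma_{cj}=\xi_ja_{jc}\tilde e_c$ and $\sigma_{c\ell}=\xi_\ell a_{\ell c}\tilde e_c$ show that $\xi_\ell$ is constant.

Thus $G_1=G_0$. Since (E3) is excluded, Lemma 5 gives $s=t$.

*Step 3: the structural equations.* Let $\mathbf y'=A'\mathbf z'$ be the competitor's variables. Define

$$\zeta=(I-B_0)\,\Xi_0^{-1}\,\mathbf y'_{G_0},$$

where $\Xi_0$ is the constant restriction of $\Xi$ to $G_0$. By (2) with $s=t$, the covariance of $\Xi_0^{-1}\mathbf y'_{G_0}$ differs from $A_0\tilde EA_0^\top$ only in the diagonal entries of sinks. Hence the $\zeta_c$ are uncorrelated.

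For a pendant root $p\to c$, the variable $y'_p$ is uncorrelated with the other pendant roots and with every $\zeta_i$, $i\ne c$. Its covariance with $\zeta_c$ has the sign of $b_{cp}$.

For each vertex $c$ of $G_0$, form a block consisting of $\zeta_c$ and the $y'_p$ of its pendant parents. The zero covariances hold for an open set of $d'$, so different blocks involve disjoint sets of sources. Together the blocks are an invertible transform of $\mathbf z'$. Each block therefore involves exactly as many sources as it has members. There are two cases.

- *All pendant parents of $c$ are roots of $G'$.* Then $y'_p=z'_p$ for each of them. The remaining source of the block is a multiple of $\zeta_c-\sum_p\theta_py'_p$, where $\theta_p$ has the sign of $b_{cp}$. These are the true equations, up to a rescaling.
- *Some pendant parent $p$ has a root ancestor $r\ne p$ in $G'$.* As $r$ is linked to $p$, it has $c$ as an ancestor in $G$. By $(\dagger)$, $p$ is the only parent of $c$. The block is then $\{y'_c,y'_p\}$, and its two sources must be $z'_c$ and $z'_p$. Since $y'_r=z'_r$ is correlated with $y'_p$, we get $r=c$. Thus $z'_c=y'_c$ and $z'_p=y'_p-\theta y'_c$, where $\theta$ has the sign of $b_{cp}$. These are the equations after a flip and a rescaling.

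So the rows of $I-B'$ are, up to order and scaling, those of $I-B''$ for some $B''$ equivalent to $B$. Since $B''$ is acyclic, only one order of these rows has a nonzero diagonal. Hence $B'=B''$. ∎

### D.2 Exceptional graphs

**Type (E2).** At most one non-root is inner, so there is an inner root $r$. The later of the two non-roots in a causal order is a child of every inner vertex. The ratio of two such incoming weights is unchanged by flips and rescalings.

The map $(s,e)\mapsto(S_{NN},\eta)$ goes between spaces of the same dimension $n+1$. By Lemma 1, it is a local diffeomorphism at a generic point.

Multiply $b_r$ by a number close to one. By the implicit function theorem, we can adjust $(s,e)$ in each segment so that $S_{NN}$ and all vectors $A_{Nr'}/\sqrt{\eta_{r'}}$ stay fixed. The new model fits and is marginally faithful, but it has a different ratio.

**Types (E1) and (E3).** Let $c$ be the first vertex of $G_0$, namely the inner vertex in (E1) or the top of the triangle in (E3). If $c$ is a root, the graph is of type (E2). So assume it is not. Then all roots are pendant, $N$ is the vertex set of $G_0$, and $c$ is an ancestor of all of $N$.

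There is a real vector $v$ with $v_c=1$, not parallel to column $c$ of $A_0$, such that

$$vv^\top=\phi I+A_0\Delta A_0^\top$$

for a scalar $\phi$ and a diagonal $\Delta$. In (E1), take the $c$th unit vector. In (E3), the three off-diagonal entries of $\gamma$ are nonzero, so $\operatorname{off}(hh^\top)=\pm\gamma$ for a real $h$ without zero entries. Take $v=A_0h/h_c$.

Define $A'$ from $A$ by replacing $A_{Nc}$ with $v$ and doubling $A_{Np}$ for every parent $p$ of $c$. This matrix is unit triangular in the causal order of $G$, so it defines an acyclic model. Each such $p$ has at least two children in that model, because $A_{Nc}$ is not parallel to a column of $A'_{NN}$. The skeleton has changed, so the model is not equivalent to the true one.

Give the new model link noise $1$ and variances $e'$. Its matrix $S'_{NN}$ has the form $sI+A_0\tilde EA_0^\top$, with coefficients continuous in $e'$. To reproduce its correlations in the true model, choose each root variance $e_p$ so that

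$$\frac{e_p^2}{s+e_p}=\theta_p^2\,\frac{e_p'^2}{1+e'_p},$$

where $\theta_p=2$ for parents of $c$ and $\theta_p=1$ otherwise. Then recover the other variances from $\tilde E$.

At $e'_c=0$ we have $s=1$ and $\tilde e_c=4\sum_{p\to c}b_{cp}^2e'_p$. Also $e_p<4e'_p$ for the parents of $c$, so $e_c>0$. All other variances equal those in $e'$. By continuity, all the true variances are positive when $e'_c>0$ is small.

An open set of competitor variances thus gives matrices in $\mathcal C(A)$. Lemma 1 applies to $A'$, so these matrices form a set of dimension $n$. The corresponding true variances therefore contain an open set, from which we may choose every segment.

Finally, ancestors in the new graph are ancestors in $G$. So the new model is marginally faithful whenever the true variances are generic. The construction works for every generic $B$, which gives a set of positive measure. ∎

## E Proof of the Hard Threshold Classification (Theorem 3)

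We use the fact that two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990).

**Necessity.** Generically the true model is faithful, so $G'$ is Markov equivalent to $G$. Regressing each variable on its parents in $G'$ gives coefficients that are rational in $(B,D)$.

Choose a direction around a cycle of the skeleton. Let $\pi(B,D)$ be the product of these coefficients along the cycle, with exponent $+1$ or $-1$ according to the direction of the edge in $G'$. This product is invariant under changes of scale. A fitting model therefore gives $\pi(B,D^1)=\pi(B,D^2)$. By genericity, $\pi$ does not depend on $D$.

Suppose a reversed edge lies on a cycle. A shortest such cycle has no chord. Replace $B$ by $\varepsilon B$. To first order, an unreversed edge $i\to j$ has coefficient $\varepsilon b_{ji}$, and a reversed one has coefficient $\varepsilon b_{ji}d_i/d_j$.

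In the leading term of $\pi$, each reversed edge thus contributes the variance of the vertex entered, divided by that of the vertex left. These factors cancel only if every edge of the cycle is reversed.

The cycle has a collider in $G$, which is then not a collider in $G'$. Markov equivalence forces the cycle to be a triangle, say $1\to2\to3$ with $1\to3$. Set all other weights to zero. With $\Sigma=ADA^\top$ and $K=\Sigma^{-1}$, we get, for one direction of traversal,

$$\pi=\frac{\Sigma_{23}}{\Sigma_{33}}\cdot\frac{K_{12}}{K_{13}}.$$

The second factor is nonzero and does not involve $d_1$. The first factor does depend on $d_1$. This is a contradiction.

**Sufficiency.** The head of a reversed bridge has no other parent, in either graph, since another parent would create a v-structure. So each vertex either has the same parents in both graphs, or has in each graph at most one parent, joined to it by a reversed bridge.

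The coefficients of unreversed edges are therefore unchanged. The coefficient of a reversed bridge varies between segments but keeps its sign.

In each segment, multiply all variables on one side of that bridge by a common positive factor. This makes its coefficient constant and affects no other coefficient or binary observation. Doing so for each reversed bridge gives a fitting model on $G'$. It is faithful by Markov equivalence. ∎

## F Proof of Consistency (Corollary 2)

The true graph is kept with probability tending to one. Let $G'$ be a graph not related to $G$ by flips, with $\dim\mathcal M_{G'}\le\dim\mathcal M_G$. By Theorem 1, generically the true tuple is not in $\mathcal M_{G'}$.

The frontier of $\mathcal M_{G'}$ has dimension less than $\dim\mathcal M_G$. Its preimage under the analytic parametrization of the true model is therefore null. So generically the true tuple has positive distance from $\mathcal M_{G'}$, and $G'$ is discarded with probability tending to one. There are only finitely many graphs, which completes the proof. ∎
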